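# Dynamic Probing against Arbitrary Classes of Schedules: Matching Bounds on Regret

Claude

*Autonomous unpublished manuscript*

***Abstract*—An intrusion detection system (IDS) probes $K$ of $N$ components in each of $T$ slots. The attacks are arbitrary but fixed in advance. An attacked component costs at most 1 per slot until it is probed, and a probe reports only the current state. Liu, Zhao and Swami gave a regret bound of $O(T^{2/3}S^{1/3})$ against a genie that switches at most $S$ times. We let the genie choose from any known class of $2^S$ schedules, which may switch in every slot. For $T\ge C_0N^4S$, with $C_0$ an absolute constant, we construct a randomized policy with regret $O(NT^{2/3}(S/K)^{1/3}\log^{2/3}(2N/K))$. For $K\le N/4$ and $T\ge C_0N^7S$, round-robin patrols with unit costs already force this order, apart from the logarithm. If also $S\ge 8\log_2T$, some class forces the logarithm as well. In that range, the worst-case minimax regret is determined in all four parameters up to an absolute constant.**

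***Index Terms*—Intrusion detection, dynamic probing, minimax regret, partial monitoring.**

## I. Introduction

A defender who cannot watch a whole network usually patrols it, returning to each component in turn. A patrol repairs what it finds, but it does not reveal when an attack arrived. The defender therefore cannot tell whether a differently timed patrol would have done better. This paper determines the cost of finding out.

### A. Dynamic Probing against a Patrolling Genie

Liu, Zhao and Swami [1] formulated dynamic probing under non-stochastic attacks. Their benchmark is a genie that knows the attacks but may switch only $S$ times. They state regret bounds of $O(T^{2/3}S^{1/3})$ for general costs and $O(\sqrt{TS})$ for equal costs, both for deterministic policies.

With $S=o(T)$, this benchmark excludes round robin, and the exclusion matters. Suppose that costs are 1 and all components are attacked together once every $H$ slots, for a large fixed $H$. Round robin pays $O(N^2/(KH))$ per slot. A schedule with $o(T)$ switches pays at least $N-K-o(1)$.

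We therefore limit the description length of the genie's schedule: it may be any member of a known class of at most $2^S$ schedules. Put $\lambda=\log_2(2N/K)$. Our results are as follows.

- If $K\le N/4$ and $T\ge C_0N^7S$, round-robin patrols force regret $\Omega(NT^{2/3}(S/K)^{1/3})$ with unit costs (Theorem 1). Two patrols suffice to force the exponent $2/3$.
- If $T\ge C_0N^4S$, regret $O(NT^{2/3}(S/K)^{1/3}\lambda^{2/3})$ is achievable against every class (Theorem 2).
- The factor $\lambda^{2/3}$ is necessary for some class, under the conditions of Theorem 1 and $S\ge8\log_2T$ (Theorem 3).

So the general rate of [1] extends to every class, with bits in place of switches, and at this generality it cannot be improved. Neither the better rate for equal costs nor the use of deterministic policies extends.

For a fixed network, Theorem 2 gives regret $O(T^{2/3}P^{1/3})$ against all periodic schedules of period at most $P$, which is sublinear whenever $P=o(T)$. It also recovers the general bound of [1] up to a factor $O(\log^{1/3}T)$. Our lower bounds concern the enlarged benchmark and make no claim about the switching genie itself.

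### B. Related Work

Probing under stochastic attacks is treated in [2]. For non-stochastic bandits, Auer *et al.* [3] compete with any finite class of experts, assuming that losses are observed and have no memory. Arora, Dekel and Tewari [4] allow bounded memory and obtain $\tilde O(T^{2/3}S^{1/3})$ against $S$ switches. They hold the action constant over batches, so their method does not follow a patrol. Here the memory is unbounded, and even the cost of the chosen action is hidden.

The exponent $2/3$ is familiar from games in which information must be bought [5]. The work in Theorem 1 is to build attacks under which every informative probe wastes order $N/K$ in cost.

Our policy uses exponential weights with importance sampling [3], the lazy resampling of [6], and a stability argument of the kind used for delayed feedback [7]. Multiscale loss estimates appear in [8]. Closest to Theorem 3 is Zuo's lower bound [9] for threshold losses with two-point feedback, which hides a sum of dyadic tents at a fixed location. Our perturbation (2) and its mean-square estimate are of the same kind. We move the hidden location according to a random code, so that the IDS cannot find it by successive refinement.

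## II. Problem Statement

All components start healthy, and $1\le K<N$. The attacks $a_n(t)\in\{0,1\}$ are fixed in advance. In slot $t=1,\dots,T$, three things happen in order.

1. Each component with $a_n(t)=1$ becomes abnormal.
2. The IDS probes $K$ components, chosen from its earlier reports and its own randomness. Each probe reports the state and then makes the component healthy.
3. Each abnormal component $n$ incurs a known cost $c_n\in(0,1]$.

The IDS observes nothing but the reports. We may let a policy use fewer than $K$ probes, since padding with extra probes neither raises the cost nor loses information.

A *schedule* $g$ is a fixed sequence of $T$ sets of $K$ components. Let $S\ge1$ be an integer, and let $\mathcal G$ be a class of at most $2^S$ schedules. The IDS knows $\mathcal G$ and $T$. The regret of a policy $\pi$ is
$$R^\pi_{\mathcal G}(T)=\max_a\Big(\mathbb E\,\mathrm{cost}(\pi,a)-\min_{g\in\mathcal G}\mathrm{cost}(g,a)\Big).$$

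Throughout, $\log$ has base 2 and $\lambda=\log(2N/K)>1$. From here on, all implied constants are absolute, and $C_0$ is a sufficiently large absolute constant.

## III. Regret under a Description Constraint

We first show that patrols force the order $T^{2/3}S^{1/3}$. We then give a policy, Clear-Follow-Explore (CFE), that attains this order against every class.

### A. A Lower Bound on Regret

*Theorem 1:* Let $K\le N/4$, $c_n\equiv1$ and $T\ge C_0N^7S$. There is a class $\mathcal G$ of $2^S$ schedules, each a round robin on a fixed set of components with at most $S-1$ changes of phase, such that every policy satisfies
$$R^\pi_{\mathcal G}(T)=\Omega\big(NT^{2/3}(S/K)^{1/3}\big).$$

The construction has a parameter $k$. We use $k=1$ here and a larger value in Sec. IV. Let $w\ge2$ be the largest power of two with $2Kw\le N$, so that $w>N/(4K)$. Fix an integer $1\le k\le\log w$ and put $\alpha=(S/(kKT))^{1/3}$. The assumption on $T$ gives
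$$\alpha kwN\le10^{-3}.\tag{1}$$

**Schedules.** Form two batches of $Kw$ components. The other components are never attacked. Split each batch into groups $0,\dots,w-1$ of size $K$.

Divide time into windows $f=0,1,\dots$ of $w$ slots. Batch $f\bmod2$ is *active* in window $f$. For that batch, windows $f$ and $f+1$ form *cycle* $f$, whose slots have positions $0,\dots,2w-1$.

Given phases $U_f\in\{0,\dots,w-1\}$, the *target* of group $i$ in cycle $f$ is $u=(i+U_f)\bmod w$. The schedule of the phase sequence $U$ probes each active group at its target position. A constant phase gives a round robin.

**Attacks.** Define
$$\Phi_u(s)=\mathbf 1\{u<w/2\}\sum_{j=1}^k\Big(1-\frac{2^j|s-u|}{w}\Big)_+,\qquad \mu_u(s)=w(1+\alpha\Phi_u(s)).\tag{2}$$
Note that $\Phi_u(s)=0$ for $s\ge w$. Given $U$, all attacks are independent. In a cycle with target $u$, a component is

- always attacked at position 0;
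- spared at position $s+1$ with probability $(\mu_u(s)-1)/\mu_u(s+1)$, for $0\le s<w$;
- never attacked at positions beyond $w$.

The probabilities in the second item lie in $(0,1)$ by (1). We continue the process past $T$ for convenience. By backward induction from $\mu_u(w)=w$, the mean time from position $s\le w$ to the next attack is exactly $\mu_u(s)$. For $s>w$ it is less than $w$.

Call a probe a *repeat* if its component has already been probed in the same cycle. The report of any other probe is known beforehand. We order the probes within a slot by component number.

*Lemma 1:* Condition on $U$ and the earlier reports, and consider a repeat with target $u$. Let $D_u$ be the Kullback–Leibler divergence of the law of its report from the law when $\alpha=0$.

(i) The report is abnormal with probability at most $3/4+3\alpha k$. The probability of each possible report is within a factor $1\pm6\alpha kw$ of its value when $\alpha=0$.

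(ii) For an absolute constant $C_1$, we have $w^{-1}\sum_uD_u\le C_1\alpha^2$. If $k=1$, then $D_u\le C_1\alpha^2$ for every $u$.

*Proof:* Let $s'\le s$ be the positions of the previous and present probes of the component, both truncated at $w$, and let $d=s-s'$. If $d=0$, the report is surely healthy. Otherwise, the attacks between the two probes are independent of the earlier reports. The probability of a healthy report is
$$\theta_u=\frac{\mu_u(s')}{\mu_u(s)}\prod_{i=s'}^{s-1}\Big(1-\frac1{\mu_u(i)}\Big).$$
When $\alpha=0$ it equals $\theta=(1-1/w)^d$, where $\theta\ge1/4$ and $1-\theta\ge d/(2w)$. Taking logarithms gives $|\theta_u-\theta|\le|\ln\theta_u-\ln\theta|\le\alpha\Psi_u$, with
$$\Psi_u=|\Phi_u(s)-\Phi_u(s')|+\frac2w\sum_{i=s'}^{s-1}\Phi_u(i)\le3k.$$
This proves (i). The chi-square bound on divergence gives
$$D_u\le\frac{(\theta_u-\theta)^2}{\theta(1-\theta)}\le\frac{8\alpha^2w\Psi_u^2}{d}.$$
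If $k=1$, then $\Psi_u\le4d/w$, so $D_u\le128\alpha^2$.

For general $k$, take $L^2$ norms over a uniform $u$. The $j$th tent in (2) changes between $s'$ and $s$ by at most $\min(1,2^jd/w)$. The change is nonzero for at most a fraction $4\cdot2^{-j}$ of the targets. Also $\|\Phi_u(i)\|_2\le\sum_j2^{(1-j)/2}=O(1)$. Hence
$$\|\Psi_u\|_2\le2\sum_j\min\big(2^{-j/2},2^{j/2}d/w\big)+O(d/w)=O\big(\sqrt{d/w}\big),$$
which proves (ii). ■

Let $Y$ be the number of repeats. Define the *bonus* of a probe at position $s$ with target $u$ to be $\Phi_u(s)$, and let $B$ be the total bonus. Probes that belong to no cycle have bonus zero.

*Lemma 2:* Let $U$ be random, with its schedule always in $\mathcal G$. Suppose that, for an absolute constant $\kappa>0$, every deterministic policy satisfies
$$\mathbb EY\le\kappa S/\alpha^2\quad\Longrightarrow\quad\mathbb EB\le0.45\,kKT.\tag{3}$$
Then every policy has regret $\Omega(NT^{2/3}(S/K)^{1/3}k^{2/3})$.

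*Proof:* We count healthy component-slots in the two batches. At most $Kw^2$ precede the first attacks. Each of the others is credited to the probe that last repaired the component.

A probe earns at most $w(1+\alpha\Phi_u(s))$ in expectation. By Lemma 1(i) and (1), a repeat earns at most $4w/5$. So the IDS collects at most
$$Kw^2+wKT-\tfrac w5\mathbb EY+\alpha w\,\mathbb EB.$$

Every probe of the schedule of $U$ makes a repair, and half of the probes in each window have bonus $k$. At least $T/w-2$ cycles are complete. That schedule thus collects at least $wKT(1+\alpha k/2)-3Kw^2$ in expectation. The expected difference in cost is at least
$$\tfrac w5\mathbb EY+\alpha w\big(kKT/2-\mathbb EB\big)-2Nw.$$

Now $S/\alpha^2=\alpha kKT=(kKT)^{2/3}S^{1/3}\ge C_0^{2/3}N$. By (3), the difference is $\Omega(w(kKT)^{2/3}S^{1/3})$. A randomized policy is a mixture of deterministic ones, so it obeys the same bound. Some fixed attack sequence attains at least the average. ■

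*Proof of Theorem 1:* Take $k=1$. Divide the windows into $S$ consecutive nonempty epochs of at most $2T/S$ slots each. On each epoch, independently, let the phase be constantly $0$ or constantly $w/2$ with equal probability. This defines $\mathcal G$ and the law of $U$.

Fix an epoch $j$ and the phases of the other epochs. Let $P_0,P_1$ be the laws of the history under the two phases. Let $Q$ be the law when $\alpha$ is replaced by 0 in the cycles of epoch $j$.

Let $Y_j$ count the repeats in these cycles. Let $B_j^b\in[0,2KT/S]$ be their total bonus, computed with the $b$th phase. The chain rule, Lemma 1(ii) and Pinsker's inequality give
$$\mathbb E_{P_b}B_j^b\le\mathbb E_QB_j^b+\frac{2KT}S\sqrt{C_1\alpha^2\,\mathbb E_{P_b}Y_j/2}.$$

Only one of the two possible targets of a component is below $w/2$. Moreover, $\sum_{s=0}^{w-1}\max_u\Phi_u(s)\le3w/4$. On every history, therefore, $(B_j^0+B_j^1)/2$ is at most $3Kw/8$ per window. Averaging over the phases, summing over $j$ and using concavity, we obtain
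$$\mathbb EB\le\tfrac38K(T+w)+KT\sqrt{2C_1\alpha^2\,\mathbb EY/S}.$$
So (3) holds for small $\kappa$, and Lemma 2 applies. ■

Without randomization, the regret can be linear.

*Proposition 1:* For any $K<N$ and unit costs, there are two schedules against which every deterministic policy has regret at least $T/2$.

*Proof:* Both schedules probe $K$ of the components $1,\dots,K+1$. They omit components 1 and 2 alternately, with opposite parities. In each slot, attack one of these $K+1$ components that the policy does not probe. Since the policy is deterministic, this sequence can be fixed in advance. The policy pays at least $T$, while each attack costs the two schedules at most 1 in total. ■

### B. The CFE Policy

The policy follows a schedule drawn from exponential weights. It estimates the costs of all schedules at once, using occasional queries of at most three probes. Set
$$m=\Big\lceil\Big(\frac T{K^2S\lambda^2}\Big)^{1/3}\Big\rceil,\qquad\eta=\frac1{NKm^2\lambda^2},$$
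and let $L$ be the largest power of two not exceeding $Nm$.

Divide time into rounds $r=1,\dots,\lceil T/m\rceil$ of $m$ slots. Given the estimates $\hat\ell_r$ defined below, let
$$p_r(g)\propto\exp\Big(-\eta\sum_{i<r}\hat\ell_i(g)\Big),\qquad p'_r=p_{\max(r-N,1)}.$$

**Dyadic intervals.** For $2\le e\le L$, let $b(e)$ be the largest power of two dividing $e$. If $e$ is a power of two, put $I_e=[e/2,e)$ and $J_e=[e,\infty)$. Otherwise put $I_e=[e-b(e),e)$ and $J_e=[e,e+b(e))$.

For an integer $1\le A\le L$, the binary expansion of $A$ shows that the intervals $I_e$ with $A\in J_e$ partition $[1,A)$. Thus, for $Z\in\{1,2,\dots,\infty\}$,
$$\mathbf 1\{Z<A\}=\sum_{e=2}^L\mathbf 1\{Z\in I_e\}\mathbf 1\{A\in J_e\}.\tag{4}$$
A finite $Z$ lies in at most $\log(2Z)$ of the intervals $I_e$, and all of these have $e\le2Z$.

**Explore.** Queries are drawn in order of $r$, with query $r$ drawn at the start of round $\max(r-N,1)$. A query books probes in advance. A slot is *full* if it holds $K$ bookings. A fictitious slot 0 is never full.

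At the moment query $r$ is drawn, call a pair $(n,t)$ *open* if $t\le T$ lies in round $r$ and is not full. For an open pair, define the following.

- $\phi(e)$ is the first slot at or after $\max(t+1-e,0)$ that is not full at this moment. Thus $\phi(1)=t$.
- $Z$ is the largest $e$ such that $\phi(e)$ is at or after the last attack on $n$ in $[1,t]$. If there is no such attack, $Z=\infty$.
- $A(g)=\min(t+1-\sigma,L)$, where $\sigma$ is the last slot up to $t$ in which $g$ probes $n$, or 0 if there is none.

A finite $Z$ is at most $t$, and
$$Z<e\iff n\text{ is attacked in }(\phi(e),t].\tag{5}$$

Query $r$ picks one of the $Nm$ pairs of round $r$ uniformly. If the pair is open, it picks $e\in\{2,\dots,L\}$ with probability
$$q_e=\frac{\omega(e)}3\cdot\frac{p'_r(A\in J_e)}{\sqrt{p'_r(A\ge e)}},\qquad\omega(e)=\frac\lambda{(\lambda+\log e)^2},$$
where $0/0=0$. In all remaining cases the query is void and $\hat\ell_r=0$.

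These probabilities sum to at most 1. For fixed $j\ge0$, the non-powers with $b(e)=2^j$ have disjoint $J_e$. Their second factors sum to at most 2, by telescoping $(x-y)/\sqrt x\le2(\sqrt x-\sqrt y)$. The power $e=2^{j+1}$ adds at most 1. All these $e$ have $\omega(e)\le\lambda/(\lambda+j+1)^2$, and the latter bounds sum over $j$ to at most 1.

A nonvoid query books probes of $n$ in the distinct nonzero slots among $\phi(e)$, $\phi(\min I_e)$ and $t$. None of these is full. None has passed, because $L\le Nm$. By (5), the reports on $n$ up to slot $t$ reveal whether $Z\in I_e$. Set
$$\hat\ell_r(g)=\frac{Nm\,c_n}{q_e}\,\mathbf 1\{Z\in I_e\}\,\mathbf 1\{A(g)\in J_e\}.$$

**Follow.** Draw $g_1$ from $p_1$. After round $r$, keep $g_{r+1}=g_r$ with probability $\exp(-\eta\hat\ell_r(g_r))$. Otherwise redraw $g_{r+1}$ from $p_{r+1}$. In each slot of round $r$, *request* the components that $g_r$ probes.

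**Clear.** A *sweep* requests all $N$ components. Sweep in the first slot after each redraw. Also sweep in every slot congruent to $V$ modulo $L$, where $V$ is drawn uniformly at the start.

A requested component is *pending* until it is served. In each slot, the bookings are carried out first, and they do not count as service. The remaining capacity serves as many pending components as possible.

To set priorities, divide time into frames of $F=\lceil N/K\rceil$ slots. A pending component is *urgent* if the current schedule does not probe it in any later slot of the frame. Urgent components are served first.

### C. The Regret Analysis

*Theorem 2:* Let $T\ge C_0N^4S$. For every class of at most $2^S$ schedules and all costs in $(0,1]$, the CFE policy satisfies
$$R^\pi_{\mathcal G}(T)=O\big(NT^{2/3}(S/K)^{1/3}\lambda^{2/3}\big).$$

Queries about old attacks have large variance. The periodic sweeps, however, repair old attacks that the followed schedule would leave in place. We will see that this saving pays for the variance, which is why no factor of $\log T$ appears.

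Put $\Lambda=\log(4L)$ and $\delta=6N\Lambda^2/(Km)$. The hypothesis gives $Km\ge(C_0N^4/\lambda^2)^{1/3}$. For large $C_0$, therefore, $Km$ is large, $N\le(Km)^{4/5}$ and $\Lambda=O(\log(Km))$. Using also $K\lambda\le2N$, we obtain
$$\delta\le\Lambda^{-6}\le\tfrac12,\qquad N\le Km,\qquad m^3\le\frac{8T}{K^2S\lambda^2}.\tag{6}$$

The proof rests on three lemmas. They control the drift of the weights, the backlog of requests, and the cost of components that are not pending.

*Lemma 3:* We have $p_r\le p'_r/(1-\delta)$ for all $r$. Hence $p_r\le2p'_r$, and $p'_r(E)\le p_r(E)+\delta$ for every $E\subseteq\mathcal G$.

*Proof:* We use induction on $r$, the case $r=1$ being trivial. Since $1/\omega(e)\le\lambda\Lambda^2$, the claim for an earlier round $i$ gives
$$\eta\langle p_i,\hat\ell_i\rangle\le6\eta Nm\lambda\Lambda^2\le\delta/N.$$
That round thus multiplies the total unnormalized weight by at least $1-\delta/N$. Over at most $N$ rounds, the total is multiplied by at least $1-\delta$, and no single weight increases. This proves the claim for $r$. The last assertion follows by applying it to the complement of $E$. ■

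*Lemma 4:* Let $z_t$ be the number of components pending after slot $t$. Let $x_t$ be the number of bookings in slot $t$, plus $N$ if the slot has a sweep. Then $\sum_tz_t\le2F\sum_tx_t$.

*Proof:* No capacity is left unused while a component is pending, so $z_t\le z_{t-1}+x_t$. Let $X$ be the sum of $x_t$ over a complete frame. We claim that at most $X$ components are pending at its end.

This is clear if the frame has a sweep. Otherwise one schedule is followed throughout the frame. Each component then becomes urgent at most once, either at the start or at its last scheduled probe in the frame. At the end, every pending component is urgent. There are two cases.

- Urgent components remain after every slot. Then $KF-X\ge N-X$ of them were served, and at most $X$ remain.
- There is a last slot after which none remains. Each later slot $t$ adds at most $K$ urgent components and serves $K-x_t$. Again at most $X$ remain.

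It follows that $z_t$ is at most the sum of $x$ over the current and previous frames. Summing over $t$ proves the lemma. ■

Fix the attacks. The values of $Z$, $\hat\ell_r$ and $p_r$ are then functions of the queries alone. Given all the queries, $g_r$ is independent of $V$ and has law $p_r$. Indeed, with $\gamma=\langle p_r,\exp(-\eta\hat\ell_r)\rangle$, induction gives $g_{r+1}$ the law $\gamma p_{r+1}+(1-\gamma)p_{r+1}$. The probability of a redraw is $1-\gamma\le\eta\langle p_r,\hat\ell_r\rangle$.

*Lemma 5:* Condition on all the queries. Let $(n,t)$ be an open pair of round $r$, and put $y=p_r(A>Z)$. The probability that $n$ is abnormal and not pending after slot $t$ is zero if $Z\ge L$. Otherwise it is at most $y(1-Z/L)$.

*Proof:* Suppose that $n$ is abnormal and not pending. Then $Z\le t$. If $n$ had been requested in $[t+1-Z,t]$, it would have been served in that interval, in a slot that is never full. That slot is at or after $\phi(Z)$, and hence at or after the last attack. Then $n$ would be healthy, a contradiction.

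So these $Z$ slots contain no request for $n$. In particular they contain no periodic sweep, which requires $Z<L$ and has probability $1-Z/L$. They also contain no sweep caused by a redraw. Thus $g_r$ is followed throughout them and does not probe $n$, which gives $A(g_r)>Z$. The independence of $g_r$ and $V$ completes the proof. ■

*Proof of Theorem 2:* Write $\sum^*$ for a sum over the open pairs of all rounds that have $Z<L$.

*Cost of the policy.* Let $\ell_r(g)$ be the sum of $c_n\mathbf 1\{Z<A(g)\}$ over the open pairs of round $r$. By (5), $\sum_r\ell_r(g)\le\mathrm{cost}(g,a)$.

The first $r-1$ queries determine $p_r$, $p'_r$ and $\ell_r$, and query $r$ uses fresh randomness. By (4), the conditional mean of $\hat\ell_r$ given those queries is $\ell_r$.

The expected number of redraws is therefore at most $\eta NT$. By (6),
$$\mathbb E\sum_tx_t\le3\lceil T/m\rceil+NT/L+\eta N^2T=O(T/m).$$
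At most $3\lceil T/m\rceil/K$ slots are full, and each costs at most $N$. Since $F\le2N/K$, Lemmas 4 and 5 give
$$\mathbb E\,\mathrm{cost}(\pi,a)\le\mathbb E\sum\nolimits^*c_ny(1-Z/L)+O\Big(\frac{NT}{Km}\Big).\tag{7}$$

*Comparison with a schedule.* For nonnegative losses, the bound $e^{-x}\le1-x+x^2/2$ gives the usual inequality for exponential weights. For every $g\in\mathcal G$,
$$\sum_r\langle p_r,\hat\ell_r\rangle\le\sum_r\hat\ell_r(g)+\frac S\eta+\frac\eta2\sum_r\langle p_r,\hat\ell_r^2\rangle.$$

Put $\beta=1+\log(2Z)/\lambda$. At most $\lambda\beta$ intervals $I_e$ contain $Z$. Each of them has $e>Z$ and $1/\omega(e)\le\lambda\beta^2$. By Lemma 3,
$$\mathbb E\sum_r\langle p_r,\hat\ell_r^2\rangle=Nm\,\mathbb E\sum\nolimits^*c_n^2\sum_{e:Z\in I_e}\frac{p_r(A\in J_e)}{q_e}\le6Nm\lambda^2\,\mathbb E\sum\nolimits^*c_n\beta^3\sqrt{y+\delta}.$$
Also $\mathbb E\sum_r\langle p_r,\hat\ell_r\rangle=\mathbb E\sum^*c_ny$.

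Let $v=ZK/N$, so that $Z/L\ge v/(Km)$. Combining the above with (7),
$$\mathbb E\,\mathrm{cost}(\pi,a)-\mathrm{cost}(g,a)\le\frac S\eta+O\Big(\frac{NT}{Km}\Big)+\frac1{Km}\,\mathbb E\sum\nolimits^*c_n\big(3\beta^3\sqrt{y+\delta}-vy\big).$$

*Bounding the last sum.* Since $\beta\le\Lambda$, (6) gives $\beta^3\sqrt\delta\le1$. Moreover, $\beta=2+(\log v)/\lambda$. If $v\le1$, then $3\beta^3\sqrt y\le24$. If $v>1$, then
$$3\beta^3\sqrt y-vy\le\frac{9\beta^6}{4v}\le\frac{9(2+\log v)^6}{4v}=O(1).$$
So each of the at most $NT$ summands is bounded above by a constant.

Finally, $S/\eta\le8NT/(Km)$ by (6). The regret is thus $O(NT/(Km))$, which is the stated order. ■

## IV. Order Optimality of the CFE Policy

We now close the gap of $\lambda^{2/3}$ between Theorems 1 and 2 for large classes.

*Theorem 3:* Let $K\le N/4$, $c_n\equiv1$ and $8\log T\le S\le T/(C_0N^7)$. There is a class $\mathcal G$ of at most $2^S$ schedules against which every policy has regret $\Omega(NT^{2/3}(S/K)^{1/3}\lambda^{2/3})$. Consequently,
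$$\max_{|\mathcal G|\le2^S}\ \inf_\pi R^\pi_{\mathcal G}(T)=\Theta\Big(NT^{2/3}\Big(\frac SK\Big)^{1/3}\log^{2/3}\frac NK\Big).$$

We use the construction of Sec. III-A with $k=\log w\ge\max(1,\lambda-3)\ge\lambda/4$. Put $M=2^S\ge T^8$. The class is given by a table of phases $U_f(g)$ for $g=1,\dots,M$. We choose the table so that the current phase stays nearly uniform until the IDS has strong evidence for the true $g$.

A *history* $h$ is an initial list of probes and reports, with at most $K$ probes per slot, that is possible when $\alpha=0$. There are at most $3^{NT}$ histories. Let $\rho_h(g)$ be the product, over the repeats in $h$, of the likelihood ratios of their reports under $U(g)$ against $\alpha=0$. This product does not depend on the policy. Put $\bar\rho_h=M^{-1}\sum_g\rho_h(g)$.

*Lemma 6:* There is a table such that, for every history $h$, cycle $f$ and phase $\nu$,
$$\frac1M\sum_g\rho_h(g)\,\mathbf 1\{\rho_h(g)\le M^{1/4},\ U_f(g)=\nu\}\le\frac{1.03\,\bar\rho_h}w+\frac2T.$$

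*Proof:* Draw all entries independently and uniformly, and fix $h,f,\nu$. Let $\rho'(g)$ be the product $\rho_h(g)$ with the factors from cycle $f$ removed. There are at most $2Kw\le N$ such factors. By Lemma 1(i) and (1), $\rho'(g)$ and $\rho_h(g)$ are always within a factor $1.01$ of each other.

Condition on the entries for all cycles other than $f$. This fixes
$$\xi_g=\rho'(g)\,\mathbf 1\{\rho'(g)\le1.01M^{1/4}\}.$$
The left side of the lemma is at most $1.01\,\Xi$, where $\Xi=M^{-1}\sum_g\xi_g\mathbf 1\{U_f(g)=\nu\}$. The conditional mean of $\Xi$ is $\sum_g\xi_g/(Mw)$, which is at most $1.01\bar\rho_h/w$ for every outcome.

Hoeffding's inequality [10] says that an average of $M$ independent variables in $[0,b]$ exceeds its mean by $\epsilon$ with probability at most $\exp(-2M\epsilon^2/b^2)$. Take $b=1.01M^{1/4}$ and $\epsilon=1/T$. The failure probability is at most $\exp(-M^{1/2}/T^2)\le e^{-T^2}$. A union bound over at most $3^{NT}Tw$ triples completes the proof. ■

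*Proof of Theorem 3:* Fix such a table, draw $G$ uniformly from $\{1,\dots,M\}$, and use the phases $U(G)$. Fix a deterministic policy with $\mathbb EY\le\kappa S/\alpha^2$. We verify (3).

Let $h_i$ be the history after $i$ probes, for $0\le i\le KT$, and let $Q$ be the law of the history when $\alpha=0$. Relative to $Q$, the law of $h_i$ has density $\rho_{h_i}(g)$ given $G=g$, and density $\bar\rho_{h_i}$ unconditionally. Let $\tau$ be the first $i$ with $\rho_{h_i}(G)>M^{1/4}$, or $\infty$ if there is none.

The history $h_{i-1}$ determines the component and slot of probe $i$. If that probe lies in cycle $f$, its target $u_i$ is a known shift of $U_f(G)$. Let $\psi_i(u)\ge0$ be determined by $h_{i-1}$ and vanish for probes in no cycle. Let $\bar\psi_i$ be its average over $u$. Since $i\le\tau$ implies $\rho_{h_{i-1}}(G)\le M^{1/4}$, Lemma 6 gives
$$\mathbb E\big[\mathbf 1\{i\le\tau\}\psi_i(u_i)\big]\le1.03\,\mathbb E\bar\psi_i+\frac{2w}T\,\mathbb E_Q\bar\psi_i.\tag{8}$$

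First take $\psi_i(u)=D_u$ for repeats and 0 otherwise. Let $\rho^*=\rho_{h_{\min(\tau,KT)}}(G)$. The chain rule, (8) and Lemma 1(ii) give
$$\mathbb E\ln\rho^*\le1.03\,C_1\alpha^2\,\mathbb EY+2KwC_1\alpha^2\le1.03\,C_1\kappa S+1.$$
The negative part of $\ln\rho^*$ is at most $1/\rho^*$, whose mean is 1. Therefore
$$\Pr(\tau<\infty)\cdot\frac{S\ln2}4\le1.03\,C_1\kappa S+2.$$
Since $S\ge8\log C_0$, we get $\Pr(\tau<\infty)\le0.1$ for small $\kappa$ and large $C_0$.

Next take $\psi_i(u)$ to be the bonus of probe $i$ under target $u$. It vanishes unless the component is in the active batch, and in that case the slot determines the position. The $j$th tent in (2) sums to at most $w2^{-j}$, so
$$\sum_{s=0}^{w-1}\frac1w\sum_u\Phi_u(s)\le\frac w2(1-2^{-k})\le\frac{wk}4.$$
Hence $\sum_i\bar\psi_i\le kK(T+w)/4$ on every history. Each probe after $\tau$ has bonus at most $k$. By (8),
$$\mathbb EB\le\Big(1.03+\frac{2w}T\Big)\frac{kK(T+w)}4+0.1\,kKT\le0.45\,kKT.$$
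This is (3), and Lemma 2 gives the lower bound. Theorem 2 gives the matching upper bound. ■

## V. Conclusion

For long horizons, the rate $T^{2/3}S^{1/3}$ of dynamic probing extends from schedules with $S$ switches to any class described by $S$ bits. When $K\le N/4$, round-robin patrols show that this rate is optimal even with equal costs. When $8\log T\le S\le T/(C_0N^7)$ as well, the optimal dependence on the network is $NK^{-1/3}\log^{2/3}(N/K)$. We have not determined the optimal order for $K>N/4$ or for shorter horizons, nor the exact logarithmic factor for smaller $S$. The CFE policy keeps one weight per schedule, and an efficient implementation for large structured classes remains open.
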